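# The Rank Survives: Distribution-Free Robustness of Latent Watermarks to Regeneration in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watermarks placed in a noisy latent of a diffusion model often remain detectable after an attacker adds noise to the image and denoises it. Shallow Diffuse attributes this robustness to the large null space of the Jacobian of the posterior mean predictor. We ask how many dimensions of such a watermark survive, and show that the answer is governed by the effective rank of that Jacobian. For the exact DDIM flow and an arbitrary data distribution, the number of surviving dimensions is at least 3/8 of the effective rank at the attacker's noise level, whenever that level does not exceed the injection level. For a watermark in the initial seed, the fraction is 3/4. We give upper and lower bounds in terms of the whole rank curve, and both are attained up to constants. We also prove a detection guarantee with the optimal dependence on dimension, and a bound for repeated stochastic purification. No linearity of the denoiser is assumed, and no Lipschitz constant enters the bounds.

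## 1 Introduction

Many watermarks for diffusion models are embedded in a noisy latent and read back by DDIM inversion. Tree-Ring [WKGG23], Gaussian Shading [YZC+24] and pseudorandom-code watermarks [GZS25] use the initial seed. Shallow Diffuse, due to Li, Zhang and Qu [LZQ24], uses an intermediate timestep at which the Jacobian of the posterior mean predictor (PMP) has low rank. A standard test for these methods is *regeneration*, in which the attacker adds Gaussian noise and then denoises. This attack removes small pixel-space watermarks [ZZS+24], yet latent watermarks often withstand it in experiments.

Existing theory explains this only in special models. The detectability theorem of [LZQ24] treats one DDIM step, with a linear PMP and no attack. Later analyses assume Gaussian data [KJGS26], use worst-case Lipschitz constants [YYTL26], or take the error in the recovered latent as given [GG26, LC26]. Appendix A discusses these works further.

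The geometry behind Shallow Diffuse suggests a precise question. If the Jacobian has rank $r\ll d$, a random watermark has $r$ dimensions in its range and $d-r$ in its null space. **How many of these $d$ dimensions come back after sampling, regeneration and inversion?** For non-Gaussian data the range rotates along the trajectory, and the attack moves the image to another trajectory. It is therefore unclear that a Jacobian at one timestep says anything about the whole loop.

We show that it does. The key step is a sharp Poincaré inequality, which bounds the damage done by regeneration by the Dirichlet energy of the inversion map. We then show that the effective rank at a single noise level forces this energy below the value at which the watermark would be lost.

**Our contributions.** To our knowledge, these are the first lower bounds on the survival of an inversion-based watermark under regeneration that hold without structural assumptions on the data.

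- **Survival.** A universal fraction of the effective rank survives DDIM regeneration. Our upper and lower bounds differ only in whether the ranks at higher noise levels are integrated or maximized (Theorem 1).
- **Detectability.** For a seed watermark of constant strength, a single attacked image is detected once the rank is much larger than $\sqrt d$. This order is optimal for the correlation detector. The guarantee extends to intermediate timesteps (Theorem 2).
- **Purification and rinsing.** After $n$ stochastic regenerations at level $\sigma$, a fraction of the rank at levels sufficiently far above $\sqrt n\,\sigma$ survives (Theorem 3). The rank at level $\sigma$ itself need not survive.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$, and $\mathsf I(\cdot\,;\cdot)$ for mutual information. The letters $g,\epsilon,\xi$ denote standard Gaussian vectors in $\mathbb R^d$.

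### 2.1 Diffusion Models and DDIM

Let $X\sim p_0$ be the data, and let $p_\sigma$ be the law of $X+\sigma\epsilon$. The timestep $t$ of [LZQ24] corresponds to $\sigma^2=(1-\alpha_t)/\alpha_t$, after dividing the latent by $\sqrt{\alpha_t}$. The PMP, the noise predictor and the PMP Jacobian are

$$f_\sigma(x)=\mathbb E[X\mid X+\sigma\epsilon=x],\qquad e_\sigma(x)=\frac{x-f_\sigma(x)}{\sigma},\qquad J_\sigma=\nabla f_\sigma .$$

Given $X+\sigma\epsilon=x$, the noise $\epsilon$ has mean $e_\sigma(x)=-\sigma\nabla\log p_\sigma(x)$ and covariance $J_\sigma(x)\succeq0$. A *posterior sample given $x$* is a draw from the conditional law of $X$.

We study DDIM [SME21] in continuous time:

$$\frac{dx_\sigma}{d\sigma}=e_\sigma(x_\sigma).\tag{1}$$

Sampling decreases $\sigma$ and inversion increases it. If $x_\sigma\sim p_\sigma$ at one level, the same holds at every level. Below, $(x_\sigma)$ always denotes such a trajectory.

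### 2.2 The Effective Rank of the PMP

Define

$$r(\sigma)=\mathbb E\operatorname{tr}J_\sigma(x_\sigma),\qquad q(\sigma)=\mathbb E\|J_\sigma(x_\sigma)\|_F^2,\qquad \mathcal I(\sigma)=\mathsf I(X;X+\sigma\epsilon).$$

We call $r(\sigma)\in[0,d]$ the *effective rank*. It equals the rank when $J_\sigma$ is a projection. We use two known facts.

- **I-MMSE** [GSV05]. We have $\mathcal I(\sigma)=\int_\sigma^\infty r(\nu)\,d\nu/\nu$.
- **Covariance evolution** [Eld20, BDDD24]. Let $C_\gamma$ be the covariance of $X$ given $\gamma X+B_\gamma$, where $B$ is an independent Brownian motion. Then $\operatorname{tr}C_\gamma+\int_0^\gamma\|C_u\|_F^2\,du$ is a continuous martingale. For $\gamma=\sigma^{-2}$, the matrix $C_\gamma$ has the law of $\sigma^2J_\sigma(x_\sigma)$.

Put $s=-\log\sigma$. Taking expectations in the second fact gives

$$\frac{dr}{ds}=2(r-q).\tag{2}$$

Hence $\int_\sigma^\infty q\,d\nu/\nu=\mathcal I(\sigma)-r(\sigma)/2$. In particular,

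$$r(\sigma)\le2\mathcal I(\sigma),\qquad \int_\sigma^\infty(r+q)\,\frac{d\nu}{\nu}\le2\mathcal I(\sigma).\tag{3}$$

## 3 Watermarking under Regeneration

### 3.1 Injecting the Watermark

Fix an injection level $\sigma_*$, a strength $\rho\in(0,1)$ and a key $w\sim\mathcal N(0,I_d)$. Let $\sigma_1=\sqrt{1-\rho^2}\,\sigma_*$. Obtain a latent $x\sim p_{\sigma_1}$ independent of $w$, either by sampling or by inverting a cover image. Set

$$x_{\sigma_*}=x+\rho\sigma_*w,\qquad z=x_{\sigma_*}/\sigma_*,$$

and run (1) from $\sigma_*$ down to the watermarked image $x_0$.

This is the isotropic embedding analyzed in [LZQ24], with two changes. The key is Gaussian, and the timestep accounts for its variance. As a result, $x_0\sim p_0$ exactly. We allow $\sigma_*=\infty$, in which case $z$ is a standard Gaussian seed with correlation $\rho$ to $w$, and $r(\infty)=\mathcal I(\infty)=0$.

Writing $x=X+\sigma_1\epsilon_1$ and rotating the pair $(\epsilon_1,w)$ gives

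$$z=a+\epsilon,\qquad w=\rho\,\epsilon+\sqrt{1-\rho^2}\,\xi,\tag{4}$$

where $a=X/\sigma_*$, $\epsilon$ and $\xi$ are independent.

### 3.2 Attacks and Detection

For $\sigma\le\sigma_*$, let $\Psi_\sigma$ be the inversion map $x_\sigma\mapsto z$. The detector applies $\Psi_0$ to the image it receives and obtains $\hat z$. We consider two attacks at a finite level $0<\sigma\le\sigma_*$.

- **DDIM regeneration.** The attacker forms $x_0+\sigma g$ and denoises it with (1). Inversion retraces this denoising, so $\hat z=\Psi_\sigma(x_0+\sigma g)$.
- **Stochastic regeneration, repeated $n$ times.** Starting from $X^{(0)}=x_0$, the attacker forms $Y^{(i)}=X^{(i-1)}+\sigma g_i$ and draws a posterior sample $X^{(i)}$ given $Y^{(i)}$. Then $\hat z=\Psi_0(X^{(n)})$. This is exact diffusion purification [NGH+22] for $n=1$, and rinsing [ADR+24] for $n>1$.

The detector reports a watermark when

$$S=\langle w,\hat z\rangle/|\hat z|$$

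exceeds a threshold. For any image independent of the key, $S\sim\mathcal N(0,1)$.

We define the **number of surviving dimensions** to be $\mathbb E\langle w,\hat z\rangle/\rho$. Without an attack it equals $d$. We denote it by $\Gamma(\sigma)$ for the first attack and by $\Gamma_n(\sigma)$ for the second. By (4),

$$\mathbb E\langle w,\hat z\rangle/\rho=\mathbb E\langle\epsilon,\hat z\rangle=\mathbb E\langle e_*,\hat z\rangle,\qquad e_*:=\mathbb E[\epsilon\mid z],\tag{5}$$

so it does not depend on $\rho$.

This number also describes the unmodified embedding $x_{\sigma_*}+\lambda\Delta x$ of [LZQ24], with $\Delta x$ uniform on the sphere. Integration by parts in (5) shows that $\Gamma/d$ is the derivative of $\mathbb E\langle\Delta x,\sigma_*\hat z\rangle$ at $\lambda=0$.

## 4 Theoretical Results

We need one qualitative assumption, so that inversion is defined at noise level zero.

**Assumption 1.** $X=U+\Sigma^{1/2}g_0$, where $U$ is bounded, $g_0$ is independent of $U$, and $\Sigma\succ0$.

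The law of $U$ is otherwise arbitrary, and $\Sigma$ may be arbitrarily small. No constant below depends on either.

Under Assumption 1, the score is a linear map plus a bounded map with bounded derivatives. Hence (1) generates diffeomorphisms whose derivatives of each positive order are bounded. In the variable $\beta=1/\sigma$, the rescaled latent $y=x_\sigma/\sigma$ solves $dy/d\beta=\mathbb E[X\mid\beta X+\epsilon=y]$. This equation is equally regular at $\beta=0$, which defines the case $\sigma_*=\infty$.

We summarize the rank curve above and below the attack level by

$$r^{\max}(\sigma)=\sup_{\sigma\le\tau\le\sigma_*}r(\tau),\qquad r^{\rm avg}(\sigma)=\frac1\sigma\int_0^\sigma r(\nu)\,d\nu .$$

**Theorem 1 (Survival under DDIM regeneration).** *Under Assumption 1, for $0<\sigma\le\sigma_*$,*

$$\max\Big\{\tfrac38\,r^{\max}(\sigma),\ \tfrac15\,r^{\rm avg}(\sigma)\Big\}\ \le\ \Gamma(\sigma)\ \le\ 16\Big(\int_\sigma^\infty r(\tau)\frac{d\tau}{\tau}+r^{\rm avg}(\sigma)\Big).$$

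*If $\sigma_*=\infty$, then $\Gamma(\sigma)\ge\frac34r^{\max}(\sigma)$. If, in addition, $r\ge k$ on $[\sigma,K\sigma]$ for some $K\ge1$, then $\Gamma(\sigma)\ge(1-\frac1{2K})k$.*

In particular, $\Gamma(\sigma)\ge\frac38r(\sigma)$. This holds even when the attacker regenerates from the injection timestep itself. The nullity $d-r$ appears in neither bound. For data that look $k$-dimensional between the scale $\sigma$ and their diameter, the bounds agree up to the logarithm of the ratio of these scales.

Theorem 1 concerns the mean response. The next result concerns a single image. Let $d_*=\mathbb E|z|^2=d+\mathbb E|X|^2/\sigma_*^2$.

**Theorem 2 (Detectability after DDIM regeneration).** *Suppose Assumption 1 holds, $2\sigma\le\sigma_*$, and $\mathbb P(\operatorname{tr}J_\sigma(x_\sigma)<k)\le\delta$ for some $k>0$. Then for every threshold $t\ge1$,*

$$\mathbb P(S\le t)\ \le\ 4\delta+125\sqrt{\frac{t\sqrt{d_*}/\rho+\mathcal I(\sigma_*)}{k}} .$$

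The probability is over the key, the image and the attack. For seed watermarks, the second term vanishes when $\rho k\gg t\sqrt d$. For intermediate timesteps we also need $k\gg\mathcal I(\sigma_*)$, which is the rank accumulated above the injection level. This supports the choice in [LZQ24] of injecting where the rank is low.

**Theorem 3 (Survival under purification and rinsing).** *Under Assumption 1, for $n\ge1$ and every finite $\tau$ with $20\sqrt n\,\sigma\le\tau\le\sigma_*$,*

$$\Gamma_n(\sigma)\ \ge\ \frac38\,r(\tau)-24\,\frac{\sqrt n\,\sigma}{\tau}\,\mathcal I(\sigma).$$

*If $\sigma_*=\infty$, the right side may be doubled.*

For example, suppose $\mathcal I(\sigma)\le Lk$ with $L\ge1$, and $r(\tau)\ge k$ at $\tau=200L\sqrt n\,\sigma\le\sigma_*$. Then at least $k/4$ dimensions survive all $n$ rounds, whatever the ambient dimension.

## 5 Examples and Sharpness

Singular laws in this section are understood as limits $\Sigma\to0$.

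### 5.1 Gaussian Data

Let $X\sim\mathcal N(0,\operatorname{diag}(v_i))$, so that $J_\sigma$ has eigenvalues $j_i=v_i/(v_i+\sigma^2)$. All maps are linear, and

$$r(\sigma)=\sum_i j_i,\qquad\Gamma(\sigma)=\sum_i\sqrt{j_i},\qquad\Gamma_n(\sigma)=\sum_i j_i^{\,n}.$$

Directions that are null at the attack level contribute nothing. A direction withstands $n$ rounds only if $v_i\gtrsim n\sigma^2$, which matches the scale $\sqrt n\,\sigma$ in Theorem 3.

Now take $\sigma_*=\infty$, and let $k$ variances tend to infinity and the others to zero. Then $r(\sigma)$ and $\Gamma(\sigma)$ tend to $k$. So the constant $3/4$ cannot be raised above $1$, and the last bound of Theorem 1 is sharp as $K\to\infty$.

In this limit, $\hat z$ keeps $k$ coordinates of $z$ and resamples the rest. If $\rho k=o(\sqrt d)$, the central limit theorem gives $S\Rightarrow\mathcal N(0,1)$, as for an unwatermarked image. Thus the order $\sqrt d/\rho$ in Theorem 2 is optimal for this detector.

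### 5.2 Multiscale Data

Both sides of Theorem 1 can be the correct one. Take $\sigma_*=\infty$. A single Gaussian coordinate of standard deviation $2^L\sigma$ has $\Gamma\asymp r^{\max}\asymp1$, while $\mathcal I(\sigma)\asymp L$.

Compare this with $L$ independent symmetric signs of amplitudes $2\sigma,4\sigma,\dots,2^L\sigma$. Their rank curve is also of order one on $[\sigma,2^L\sigma]$, and again $\mathcal I(\sigma)\asymp L$. But $\Gamma$ adds over independent coordinates, and Theorem 1 gives a positive constant for each. Hence $\Gamma\asymp L$.

### 5.3 Deterministic versus Stochastic Regeneration

No bound $\Gamma_1(\sigma)\ge c\,r(\sigma)$ holds with a universal $c>0$. Take $d=\sigma=1$, $\sigma_*=\infty$ and $X\sim\mathrm{Bernoulli}(\alpha)$. The flow is increasing, so $x_0=\mathbf 1\{z>t_\alpha\}$, where $t_\alpha$ is the upper Gaussian $\alpha$-quantile. With $Y=x_0+g$ and $\varphi$ the Gaussian density,

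$$\mathbb E[z\mid Y]=\frac{\varphi(t_\alpha)\,(f_1(Y)-\alpha)}{\alpha(1-\alpha)},\qquad \operatorname{Var}f_1(Y)\le\alpha^2\,\mathbb E(\mathrm e^{g-1/2}-1)^2=(\mathrm e-1)\alpha^2 .$$

As $\alpha\to0$, we get $r(1)=\alpha-O(\alpha^2)$, whereas $\Gamma_1(1)=\|\mathbb E[z\mid Y]\|^2=O(\alpha^2\log(1/\alpha))$.

## 6 Conclusion

The Jacobian that makes a Shallow Diffuse watermark hard to see also controls its robustness. For every data distribution, a fixed fraction of the effective rank survives DDIM regeneration.

Our results concern exact scores, continuous time, isotropic keys and attack levels $\sigma\le\sigma_*$. They do not cover autoencoder error, fixed Fourier masks or adaptive attacks, and Theorem 3 bounds only the mean response. We do not know whether the constant $3/4$ for seed watermarks can be raised to $1$.

## References

- [AAV18] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
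- [ADR+24] B. An et al. WAVES: Benchmarking the robustness of image watermarks. ICML, 2024.
- [BDDD24] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- [CZG+24] S. Chen et al. Exploring low-dimensional subspaces in diffusion models for controllable image editing. NeurIPS, 2024.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- [GG26] E. Gesny, E. Giboulot. Secure seed-based multi-bit watermarking for diffusion models from first principles. arXiv:2605.06153.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- [GZS25] S. Gunn, X. Zhao, D. Song. An undetectable watermark for generative image models. ICLR, 2025.
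- [KJGS26] S. Kumar, B. Jiang, N. Golowich, P. Sarkar. EigenMark: Robust and undetectable image watermarking. arXiv:2612.19030.
- [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- [Kol13] A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. Theory Probab. Appl., 2013.
- [LC26] D. Z. Lee, E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318.
- [LZQ24] W. Li, H. Zhang, Q. Qu. Shallow Diffuse: Robust and invisible watermarking through low-dim subspaces in diffusion models. arXiv:2410.21088.
- [NGH+22] W. Nie et al. Diffusion models for adversarial purification. ICML, 2022.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [SME21] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
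- [SSR+24] M. Saberi et al. Robustness of AI-image detectors: Fundamental limits and practical attacks. ICLR, 2024.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
- [WKGG23] Y. Wen, J. Kirchenbauer, J. Geiping, T. Goldstein. Tree-Ring watermarks. NeurIPS, 2023.
- [YYTL26] C.-H. Yeh, K. Yu, C.-C. Tsai, C.-S. Lu. On the intrinsic limited robustness of latent-based watermarking. arXiv:2610.08178.
- [YZC+24] Z. Yang et al. Gaussian Shading: Provable performance-lossless image watermarking for diffusion models. CVPR, 2024.
- [ZZS+24] X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS, 2024.

## Appendix A. Related Work

### A.1 Robustness of Latent Watermarks

Regeneration provably removes watermarks of small Euclidean norm [ZZS+24, SSR+24]. Those results bound detectability from above.

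The closest positive result is EigenMark [KJGS26]. For Gaussian data, it shows that inversion attenuates perturbations along directions of large variance. Section 5.1 is a computation of that kind, and our theorems remove the Gaussian assumption for regeneration attacks.

Yeh et al. [YYTL26] use positivity of the denoiser Jacobian to bound the Lipschitz constant of inversion. The operator-norm bound in Lemma 2(a) is the continuous-time form of that observation. Gesny and Giboulot [GG26] measure an equivalent latent noise empirically. Lee and Chang [LC26] prove robustness to bounded latent distortion, and identify the stability of the image-to-latent pipeline as the remaining problem.

### A.2 Low Rank and Gaussian Transport

The low rank of the PMP Jacobian is studied in [CZG+24]. The flow (1) is the heat-flow transport of Kim and Milman [KM12].

Kolesnikov [Kol13] bounds the Dirichlet energy of the *optimal* map to the Gaussian by the Fisher information. For $\sigma_*=\infty$, the same inequality for DDIM inversion would read $\bar R\ge r$ in the notation below. Lemma 2 obtains it with the factor $3/4$.

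The path in Lemma 1 and Theorem 2 adapts the Maurey–Pisier rotation [Pis86], with one Gaussian replaced by a DDIM trajectory. The upper bound in Theorem 1 uses chaining with mutual information, as in [AAV18].

## Appendix B. Proofs in Section 4

The lemmas used here are proved in Appendix C. Define

$$N_\sigma=\sigma\nabla\Psi_\sigma,\qquad R_\sigma=d-\|N_\sigma\|_F^2,\qquad \bar R(\sigma)=\mathbb E R_\sigma(x_\sigma).$$

We have $\mathbb E\langle e_*,z\rangle=d$ and $\|e_*\|^2=d-r(\sigma_*)$. For any square-integrable $h$, the inequality $2\langle e_*,z-h\rangle\le|e_*|^2+|z-h|^2$ therefore gives

$$2\,\mathbb E\langle e_*,h\rangle\ \ge\ r(\sigma_*)+d-\|z-h\|^2.\tag{6}$$

### B.1 Proof of Theorem 1

**Lower bounds.** Let $m(x)=\mathbb E\Psi_\sigma(x+\sigma g)$. By (5), $\Gamma=\mathbb E\langle e_*,m(x_0)\rangle$. Lemma 1(a), with $\psi=\Psi_\sigma$ and $\nu=0$, gives

$$\|z-m(x_0)\|^2\le d-\bar R(\sigma).\tag{7}$$

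For $\tau\in[\sigma,\sigma_*]$, Lemma 2 gives $\bar R(\sigma)\ge\bar R(\tau)\ge\frac34(r(\tau)-r(\sigma_*))$. Then (6) yields $2\Gamma\ge\frac34r(\tau)$.

The map $\Psi_\sigma$ is $1/\sigma$-Lipschitz by Lemma 2(a). Using Lemma 1(c) in place of (7), we obtain

$$2\Gamma\ge\tfrac58r^{\rm avg}(\sigma)-\tfrac38r(\sigma)\ge\tfrac58r^{\rm avg}(\sigma)-\Gamma .$$

Hence $\Gamma\ge\frac5{24}r^{\rm avg}(\sigma)\ge\frac15r^{\rm avg}(\sigma)$.

If $\sigma_*=\infty$, then $e_*=z$, and both $z$ and $\hat z$ are standard Gaussian. Lemma 1(b) gives $2d-2\Gamma=\|z-\hat z\|^2\le2(d-\bar R(\sigma))$. So $\Gamma\ge\bar R(\sigma)$, and both remaining lower bounds follow from Lemma 2.

**Upper bound.** Put $v=m(x_0)-a$, so that $\Gamma=\mathbb E\langle\epsilon,v\rangle$. By (7), $\|\epsilon-v\|^2\le d$, which means $\|v\|^2\le2\Gamma$.

Let $\nu_j=2^{-j}\sigma$ and $Y_j=x_0+B_{\nu_j^2}$, for an independent Brownian motion $B$. Let $P_j$ denote conditional expectation given $(a,Y_0,\dots,Y_j)$. Since $Y_j\to x_0$, we have $P_jv\to v$ in $L^2$. Therefore

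$$\Gamma=\mathbb E\langle P_0\epsilon,v\rangle+\sum_{j\ge1}\mathbb E\langle P_j\epsilon,(P_j-P_{j-1})v\rangle .$$

By data processing, $\mathsf I(\epsilon;Y_0,\dots,Y_j\mid a)\le\mathcal I(\nu_j)$. Lemma 5(a) then gives $\|P_j\epsilon\|^2\le2\mathcal I(\nu_j)$. Since $m$ is $1/\sigma$-Lipschitz, (3) gives

$$\|(P_j-P_{j-1})v\|\le\|m(x_0)-m(f_{\nu_{j-1}}(Y_{j-1}))\|\le2^{1-j}\sqrt{r(\nu_{j-1})}\le2^{1-j}\sqrt{2\mathcal I(\nu_j)} .$$

The first term in the expansion of $\Gamma$ is at most $2\sqrt{\mathcal I(\sigma)\Gamma}\le\Gamma/2+2\mathcal I(\sigma)$. Consequently,

$$\Gamma\le\sum_{j\ge0}2^{3-j}\mathcal I(\nu_j)\le\frac{16}\sigma\int_0^\sigma\mathcal I(\nu)\,d\nu=16\big(\mathcal I(\sigma)+r^{\rm avg}(\sigma)\big).$$

The last step uses I-MMSE and Fubini's theorem. ∎

### B.2 Proof of Theorem 2

For $0\le\theta\le\pi/2$, set

$$y_\theta=x_{\sigma\cos\theta}+\sigma\sin\theta\,g,\qquad u_\theta=\Psi_\sigma(y_\theta)-a .$$

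Every $y_\theta$ has law $p_\sigma$. The path $u$ runs from $u_0=\epsilon$ to $u_{\pi/2}=\hat z-a$. We bound its speed from above and its norm from below.

**Speed.** We have $\dot u_\theta=N_\sigma(y_\theta)v_\theta$, where $v_\theta=-\sin\theta\,e_{\sigma\cos\theta}(x_{\sigma\cos\theta})+\cos\theta\,g$.

Fix $\theta<\pi/2$. Write $x_{\sigma\cos\theta}=X'+\sigma\cos\theta\,\epsilon'$, using a posterior sample $X'$ drawn independently of $g$. Then $\omega=-\sin\theta\,\epsilon'+\cos\theta\,g$ is standard Gaussian and independent of $y_\theta$. Moreover, $v_\theta=\mathbb E[\omega\mid x_{\sigma\cos\theta},g]$.

Put $N=N_\sigma(y_\theta)$. Given $y_\theta$, the variable $|N\omega|^2$ has mean $\|N\|_F^2$ and variance $2\|N^\top N\|_F^2\le2d$. By conditional Jensen,

$$\mathbb E\big(|\dot u_\theta|^2-\|N\|_F^2\big)_+\le\mathbb E\big(|N\omega|^2-\|N\|_F^2\big)_+\le\sqrt{2d}.\tag{8}$$

**Norm.** The vector $\Psi_\sigma(y_\theta)$ has the law of $z$. Decompose it as $a''+\epsilon''$, where $(a'',\epsilon'')$ has the law of $(a,\epsilon)$ and is drawn given $\Psi_\sigma(y_\theta)$ with fresh randomness. Data processing gives $\mathsf I(\epsilon'';a\mid a'')\le\mathsf I(z;a)=\mathcal I(\sigma_*)$.

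Since $u_\theta=\epsilon''+(a''-a)$ and $\operatorname{Var}|\epsilon''|^2=2d$, Lemma 5(b) gives

$$\mathbb E(d-|u_\theta|^2)_+\le\sqrt{2d}+2\mathcal I(\sigma_*)+2\log2.\tag{9}$$

**Conclusion.** Let $E_\theta$ be the sum of the positive parts on the left of (8) and (9). Then $|u_\theta|^2-|\dot u_\theta|^2\ge R_\sigma(y_\theta)-E_\theta$. By Lemma 4,

$$\langle\epsilon,\hat z-a\rangle\ge\frac12\int_0^{\pi/2}\big(R_\sigma(y_\theta)-E_\theta\big)\,d\theta .$$

By (4), the event $S\le t$ therefore implies

$$\frac12\int_0^{\pi/2}R_\sigma(y_\theta)\,d\theta\ \le\ \Xi:=\frac12\int_0^{\pi/2}E_\theta\,d\theta+|\langle\epsilon,a\rangle|+\frac{|\langle\xi,\hat z\rangle|+t|\hat z|}{\rho}.$$

Each of $|\langle\epsilon,a\rangle|$, $|\langle\xi,\hat z\rangle|$ and $|\hat z|$ has mean at most $\sqrt{d_*}$. Together with (8) and (9), this gives $\mathbb E\,\Xi\le7\Lambda$, where $\Lambda=t\sqrt{d_*}/\rho+\mathcal I(\sigma_*)$.

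Fix $b>0$. By Lemma 3 and Markov's inequality, $R_\sigma(y_\theta)\ge bk$ for at least half of the angles, except with probability $4\delta+208b$. In that case the left side above is at least $\pi bk/8$, because $R_\sigma\ge0$. Applying Markov's inequality to $\Xi$ gives

$$\mathbb P(S\le t)\le4\delta+208b+\frac{18\Lambda}{bk}.$$

Optimizing over $b$ proves the theorem. ∎

### B.3 Proof of Theorem 3

Write $\mathcal I=\mathcal I(\sigma)$ and $\kappa=\sqrt n\,\sigma/\tau\le1/20$. Let $m(x)=\mathbb E\Psi_\tau(x+\tau g)$, which is $1/\tau$-Lipschitz.

**Reduction to estimation.** The Markov chain $X^{(0)},Y^{(1)},X^{(1)},\dots,Y^{(n)},X^{(n)}$ has the same law when reversed. Given its middle element $M$, its two endpoints are thus independent and identically distributed. With $h=\mathbb E[z\mid M]$, it follows that

$$\Gamma_n=\mathbb E\langle e_*,h\rangle,\qquad h=\mathbb E[z\mid M,X^{(n)}].$$

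In particular, $\|z-h\|\le\|z-m(X^{(n)})\|$. We will prove that

$$\|z-m(X^{(n)})\|^2\le d-\bar R(\tau)+48\kappa\mathcal I.\tag{10}$$

The first claim then follows from (6) and Lemma 2(b). For $\sigma_*=\infty$, we use $\Gamma_n=\|h\|^2=d-\|z-h\|^2$ in place of (6).

**An auxiliary image.** By (3), some $\nu\in[\sigma,2\sigma]$ satisfies $r(\nu)+q(\nu)\le2\mathcal I/\log2\le3\mathcal I$. Draw a posterior sample $X'$ given $x_\nu$ with fresh randomness, and write $x_\nu=X'+\nu\epsilon'$. Put

$$D=z-m(X'),\qquad\Delta=m(X')-m(X^{(n)}).$$

Since $\nu\le\tau/3$, Lemma 1(a) gives $\|D\|^2\le d-\bar R(\tau)$.

**The size of $\Delta$.** Join $X'$ to $x_0$ through $f_\nu(x_\nu)$ and $f_\nu(x_0+\nu g)$. The two outer steps have norm $\nu\sqrt{r(\nu)}$. The middle step has norm at most $\nu\sqrt{2q(\nu)}$, by Lemma 1(b) applied to $f_\nu$. Hence

$$\|X'-x_0\|\le\nu\sqrt{6(r(\nu)+q(\nu))}\le2\sigma\sqrt{18\,\mathcal I}.$$

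One round of regeneration is a self-adjoint operator on $L^2(p_0)$ with spectrum in $[0,1]$. Since $1-\lambda^n\le n(1-\lambda)$ on that interval,

$$\|X^{(n)}-x_0\|^2\le n\|X^{(1)}-x_0\|^2=2n\sigma^2r(\sigma)\le4n\sigma^2\mathcal I .$$

These two bounds give $\|\Delta\|\le10.5\,\kappa\sqrt{\mathcal I}$.

**The cross term.** Although $\|D\|$ can be of order $\sqrt d$, its conditional mean given $(X',X^{(n)})$ is small. Recall that $z=\Psi_\nu(X'+\nu\epsilon')$. Gaussian integration by parts and Lemma 2(a) give

$$\|z-\mathbb E[z\mid X']\|^2\ge2\,\mathbb E\langle z,\epsilon'\rangle-d=2\,\mathbb E\operatorname{tr}N_\nu(x_\nu)-d\ge d-2\mathcal I .$$

Therefore $\|\mathbb E[D\mid X']\|^2=\|D\|^2-\|z-\mathbb E[z\mid X']\|^2\le2\mathcal I$.

Next, $D$ is $1$-Lipschitz in $\epsilon'$ for fixed $X'$. Data processing gives $\mathsf I(\epsilon';X^{(n)}\mid X')\le\mathsf I(x_0;Y^{(1)})=\mathcal I$. By Lemma 5(a) and orthogonality, $\|\mathbb E[D\mid X',X^{(n)}]\|^2\le4\mathcal I$.

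Since $\Delta$ is a function of $(X',X^{(n)})$,

$$\|D+\Delta\|^2\le\|D\|^2+4\sqrt{\mathcal I}\,\|\Delta\|+\|\Delta\|^2\le d-\bar R(\tau)+(42\kappa+111\kappa^2)\mathcal I .$$

As $\kappa\le1/20$, this proves (10). ∎

## Appendix C. Auxiliary Results

**Lemma 1 (Poincaré inequality for DDIM regeneration).** *Let $\tau>0$, and let $\psi:\mathbb R^d\to\mathbb R^d$ be smooth with bounded first and second derivatives. Put $m(x)=\mathbb E\psi(x+\tau g)$ and $\mathcal E=\tau^2\,\mathbb E\|\nabla\psi(x_\tau)\|_F^2$.*

*(a) Let $0\le\nu\le\tau/3$, and let $X'$ be a posterior sample given $x_\nu$, with $X'=x_0$ if $\nu=0$. Then $\|\psi(x_\tau)-m(X')\|^2\le\mathcal E$.*

*(b) For $g$ independent of the trajectory, $\|\psi(x_\tau)-\psi(x_0+\tau g)\|^2\le2\mathcal E$.*

*(c) If $\psi$ is $1/\tau$-Lipschitz, then $\|\psi(x_\tau)-m(x_0)\|^2\le d-\frac58r^{\rm avg}(\tau)+\frac38r(\tau)$.*

The constant in (b) is sharp, as linear $\psi$ and nearly constant $X$ show.

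*Proof.* For fixed $X$, expand $\psi(X+\tau\epsilon)=\sum_{\ell\ge0}\phi_\ell$ in Hermite polynomials of $\epsilon$, where $\phi_\ell$ has degree $\ell$. With $A_\ell=\|\phi_\ell\|^2$, we have $\sum_\ell\ell A_\ell=\mathcal E$.

For $c\in[0,1]$, let $\psi_c(x)=\mathbb E\psi(x+\tau\sqrt{1-c^2}\,g)$, so that $\psi_0=m$ and $\psi_1=\psi$. We compare the two curves

$$\eta_c=\psi_c(x_{c\tau}),\qquad\tilde\eta_c=\psi_c(X+c\tau\epsilon)=\sum_\ell c^\ell\phi_\ell .$$

The last identity is Mehler's formula. With $L_c=\tau\nabla\psi_c$ and $Y=X+c\tau\epsilon$, their velocities are

$$\dot\eta_c=(\partial_c\psi_c+L_ce_{c\tau})(x_{c\tau}),\qquad\dot{\tilde\eta}_c=\partial_c\psi_c(Y)+L_c(Y)\epsilon .$$

So $\dot\eta_c$ has the law of $\mathbb E[\dot{\tilde\eta}_c\mid Y]$. Subtracting the conditional variance gives, for $0<c<1$,

$$\|\dot\eta_c\|^2=\sum_{\ell\ge1}\ell^2c^{2\ell-2}A_\ell-\mathbb E\operatorname{tr}(L_c^\top L_cJ_{c\tau})(Y).\tag{11}$$

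(a) Take $c=\nu/\tau\le1/3$. Drop the last term of (11) and apply Cauchy–Schwarz on $[c,1]$:

$$\|\eta_1-\eta_c\|^2\le(1-c)\sum_{\ell\ge1}\frac{\ell^2(1-c^{2\ell-1})}{2\ell-1}A_\ell\le(1-c)^2\mathcal E .$$

Here the coefficient for $\ell=1$ is $1-c$. For $\ell\ge2$ we used $\ell^2/(2\ell-1)\le\frac23\ell\le(1-c)\ell$.

The pair $(X',x_\nu)$ has the law of $(X,X+\nu\epsilon)$. Hence $\|\eta_c-m(X')\|^2=\sum_{\ell\ge1}c^{2\ell}A_\ell\le c^2\mathcal E$. The triangle inequality proves (a).

(b) Conditioning on the trajectory shows that the left side equals $\|\psi(x_\tau)-m(x_0)\|^2+\sum_{\ell\ge1}A_\ell$. Each term is at most $\mathcal E$.

(c) Now $\|L_c\|_{\rm op}\le1$ and $\mathcal E\le d$. Put

$$G=d-\sum_{\ell\ge1}\frac{\ell^2}{2\ell-1}A_\ell\ \ge\ d-A_1-\tfrac23(d-A_1)=\tfrac13(d-A_1).$$

The gradient of $\tilde\eta_c$ in $\epsilon$ is $cL_c(Y)$. Thus $\mathbb E\|L_c\|_F^2=\sum_{\ell\ge1}\ell c^{2\ell-2}A_\ell\ge A_1$, and

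$$\mathbb E\|I_d-L_c^\top L_c\|_F^2\le\mathbb E\operatorname{tr}(I_d-L_c^\top L_c)\le3G .$$

By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(L_c^\top L_cJ_{c\tau})\ge r(c\tau)-\sqrt{3G\,q(c\tau)}\ge r(c\tau)-G-\tfrac34q(c\tau).$$

Integrating (11) over $[0,1]$ now gives

$$\|\eta_1-\eta_0\|^2\le d-r^{\rm avg}(\tau)+\tfrac34\int_0^1q(c\tau)\,dc .$$

By (2), $q(\nu)=r(\nu)+\nu r'(\nu)/2$. So the last integral equals $\frac12(r^{\rm avg}(\tau)+r(\tau))$. ∎

**Lemma 2 (Rank forces inversion to contract).** *Let $0<\sigma\le\sigma_*$.*

*(a) We have $\|N_\sigma\|_{\rm op}\le1$ everywhere, and $\mathbb E\operatorname{tr}N_\sigma(x_\sigma)\ge d-\mathcal I(\sigma)$. Along every trajectory, $R=R_\sigma(x_\sigma)$ is nonnegative and nondecreasing in $s=-\log\sigma$, and*

$$\frac{dR}{ds}\ge2\operatorname{tr}J_\sigma-2\sqrt R\,\|J_\sigma\|_F.\tag{12}$$

*(b) $\bar R(\sigma)\ge\frac34(r(\sigma)-r(\sigma_*))$.*

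*(c) If $\sigma_*=\infty$, then $\bar R(\sigma)\ge\frac12r(\sigma)+\frac\sigma2\int_\sigma^\infty r(\nu)\nu^{-2}\,d\nu$.*

*Proof.* (a) The value $\Psi_\sigma(x_\sigma)$ is constant along a trajectory, and $\nabla e_\sigma=(I_d-J_\sigma)/\sigma$. The variational equation of (1) therefore gives

$$\frac{dN}{ds}=-NJ,\qquad N=I_d\ \text{ at }\sigma=\sigma_* .$$

Thus $\frac d{ds}NN^\top=-2NJN^\top\preceq0$, which proves the operator-norm bound and the monotonicity. Also $\frac d{ds}\operatorname{tr}N\ge-\operatorname{tr}J$, and I-MMSE gives the trace bound.

Put $H=I_d-N^\top N$. Since $0\preceq H\preceq I_d$, we have $\|H\|_F^2\le\operatorname{tr}H=R$. Now (12) follows from $dR/ds=2\operatorname{tr}J-2\operatorname{tr}(HJ)$.

(b, c) For any $\mu>0$, (12) implies $d\bar R/ds\ge2r-\mu\bar R-q/\mu$. Use (2) to eliminate $q$. The function $F=\bar R-r/(2\mu)$ then satisfies

$$\frac d{ds}\big(\mathrm e^{\mu s}F\big)\ge\Big(\frac32-\frac1\mu\Big)\mathrm e^{\mu s}\,r .$$

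For $\mu=2/3$ the right side vanishes. Since $\bar R(\sigma_*)=0$, we get $F(\sigma)\ge-\frac34(\sigma/\sigma_*)^{2/3}r(\sigma_*)$, which proves (b). When $\sigma_*=\infty$, the boundary term vanishes because $F$ is bounded. Taking $\mu=1$ and integrating from $s=-\infty$ proves (c). ∎

**Lemma 3 (Contraction with high probability).** *Suppose $2\sigma\le\sigma_*$ and $\mathbb P(\operatorname{tr}J_\sigma(x_\sigma)<k)\le\delta$. Then $\mathbb P(R_\sigma(x_\sigma)<bk)\le2\delta+104b$ for every $b>0$.*

*Proof.* We work on the levels $\nu\in[\sigma,2\sigma]$, which form an interval of length $\log2$ in $s=-\log\nu$. Put $V_\nu=\nu^2\operatorname{tr}J_\nu(x_\nu)$ and $v=\sigma^2k/2$.

Couple noisy observations of $X$ so that $Y_\nu$ is $Y_\sigma$ plus independent noise. The law of total variance gives

$$\operatorname{tr}\operatorname{Cov}(X\mid Y_\nu)\ge\sigma^2k\;\mathbb P(\operatorname{tr}J_\sigma(Y_\sigma)\ge k\mid Y_\nu).$$

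The left side has the law of $V_\nu$. By Markov's inequality, $\mathbb P(V_\nu<v)\le2\delta$.

Next apply Itô's formula to $1/(\operatorname{tr}C_\gamma+v)$, using the covariance evolution in Section 2.2. The function $u\mapsto1/(u+v)$ is convex and takes values in $(0,1/v]$, so

$$\int_{1/(4\sigma^2)}^{1/\sigma^2}\mathbb E\,\frac{\|C_\gamma\|_F^2}{(\operatorname{tr}C_\gamma+v)^2}\,d\gamma\le\frac1v .$$

This bound involves only one-time marginals, so it transfers to the DDIM trajectory. We have $d\gamma/ds\ge1/(2\sigma^2)$, and $V_\nu+v\le2V_\nu$ when $V_\nu\ge v$. Hence

$$\int\mathbb E\Big[\frac{\|J_\nu\|_F^2}{(\operatorname{tr}J_\nu)^2}\,\mathbf 1\{V_\nu\ge v\}\Big]\,ds\le\frac{16}k .$$

Call a time *bad* if $V_\nu<v$ or $4bk\|J_\nu\|_F^2>(\operatorname{tr}J_\nu)^2$. The total length $T$ of the bad times satisfies $\mathbb ET\le2\delta\log2+64b$.

Suppose $R_\sigma(x_\sigma)<bk$. By monotonicity, $R<bk$ on the whole interval. At every good time, (12) gives $dR/ds\ge\operatorname{tr}J_\nu\ge k/8$. The good times therefore have length at most $8b$, so $\log2\le8b+T$. By Markov's inequality, this has probability at most $2\delta+72b/\log2\le2\delta+104b$. ∎

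**Lemma 4.** *Every $C^1$ path $u:[0,\pi/2]\to\mathbb R^d$ satisfies*

$$2\langle u_0,u_{\pi/2}\rangle\ge\int_0^{\pi/2}\big(|u_\theta|^2-|\dot u_\theta|^2\big)\,d\theta .$$

*Proof.* This is the least-action principle for the harmonic oscillator. Write $u=h+v$ with $h_\theta=u_0\cos\theta+u_{\pi/2}\sin\theta$. The integral for $h$ equals $2\langle u_0,u_{\pi/2}\rangle$. The cross term vanishes, because $\ddot h=-h$ and $v$ is zero at both endpoints. The integral for $v$ is nonpositive by Wirtinger's inequality. ∎

**Lemma 5.** *Let $\epsilon$ be standard Gaussian and independent of $V$, and suppose $\mathsf I(\epsilon;W\mid V)\le\iota$.*

*(a) If the vector $F=F(V,\epsilon)$ is square-integrable and $1$-Lipschitz in $\epsilon$, then $\|\mathbb E[F\mid V,W]-\mathbb E[F\mid V]\|^2\le2\iota$.*

*(b) For any $h=h(V,W)$, we have $\mathbb E(|\epsilon|^2-|\epsilon+h|^2)_+\le2\iota+2\log2$.*

*Proof.* Let $Q$ be the conditional law of $\epsilon$ given $(V,W)$, and let $Q_0=\mathcal N(0,I_d)$. Then $\mathbb E\,\mathrm{KL}(Q\|Q_0)\le\iota$.

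For (a), the two conditional means differ by at most the Wasserstein distance $W_2(Q,Q_0)$. Talagrand's inequality $W_2^2(Q,Q_0)\le2\,\mathrm{KL}(Q\|Q_0)$ [Tal96] gives the claim.

For (b), fix $(V,W)$ and put $H(x)=\frac12(|x|^2-|x+h|^2)_+$. Then $\int\mathrm e^H\,dQ_0\le2$. The Donsker–Varadhan inequality gives $\int H\,dQ\le\mathrm{KL}(Q\|Q_0)+\log2$, and taking expectations completes the proof. ∎
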